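\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}\newcommand{\N}{\mathbb N}
\newcommand{\pr}{\mathbb P}\newcommand{\ex}{\mathbb E}
\newcommand{\F}{\mathbf F}\newcommand{\bG}{\mathbf G}\newcommand{\bK}{\mathbf K}
\newcommand{\cR}{\mathcal R}\newcommand{\cD}{\mathcal D}\newcommand{\cP}{\mathcal P}
\newcommand{\oF}{\overline F}\newcommand{\hF}{\widehat F}\newcommand{\dW}{d_{\rm W}}
\newcommand{\ta}{\widetilde\alpha}\newcommand{\tp}{\widetilde\phi}

\begin{document}
\title{How the mixing rate determines the domains of robustness of empirical expectiles and other risk measures}
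\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-in estimators of law-invariant coherent risk measures on $L^1$ are qualitatively robust on uniformly integrable sets of distributions, however slowly the data mix. We show that the full domains of robustness do depend on the mixing rate, and we determine them for every rate and four dependence coefficients. The criterion is necessary and sufficient for expectiles and, under a first moment bound, for all law-invariant coherent risk measures on $L^1$. For expectiles, uniform mixing leaves the domains unchanged, exponential $\beta$-mixing already shrinks them, and all polynomial $\beta$-mixing rates are equivalent. The w-sets are exactly the domains common to all rates. We also obtain the sharp form of the Kolmogorov--Feller weak law under mixing.
\end{abstract}

\section{Introduction}

Consider a law-invariant coherent risk measure $\rho:L^1\to\R$ over an atomless probability space, with the convention that $\rho$ is increasing. It induces a functional $\cR$ on the set $\F_1$ of distribution functions with finite mean. Our main example is the $\alpha$-expectile $\cR_\alpha(F)$, $\alpha\in(0,1)$, which is the unique zero of
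\begin{equation}\label{U}
{\cal U}_\alpha(F)(m):=\alpha\int_m^\infty\oF(t)\,dt-(1-\alpha)\int_{-\infty}^mF(t)\,dt,\qquad \oF:=1-F.
\end{equation}
It is coherent for $\alpha\ge1/2$; see \cite{BKMR} and \cite[Proposition A.2]{KZ}. Another example is the Average Value at Risk $(1-\alpha)^{-1}\int_\alpha^1F^\leftarrow(u)\,du$. We estimate $\cR(F)$ by $\widehat\cR_n:=\cR(\hF_n)$, where $\hF_n$ is the empirical distribution function of the first $n$ terms of a strictly stationary sequence with marginal $F$.

Such estimators are not qualitatively robust on all of $\F_1$ in the sense of Hampel \cite{Ha}. For i.i.d.\ data they are robust on every {\em w-set}, that is, on every subset of $\F_1$ whose weakly compact subsets are uniformly integrable \cite{Z16,KSZ}. Kr\"atschmer and Z\"ahle \cite{KZ} record this for expectiles. In their Section 3.5 they leave open whether the empirical expectile and the empirical Average Value at Risk can be robust on other sets.

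The limit theorems of \cite{KZ} allow for dependence, measured by the coefficients $\ta$, $\tp$ and $\beta$, but their robustness theorem does not. This leads to our question: {\em do the sets on which an empirical risk measure is robust depend on how fast the data mix?} The closest earlier result suggests that they do not. Z\"ahle \cite{Z15} obtained robustness under uniform integrability and strong mixing with an arbitrarily slow common rate.

We show that they do, and we find the exact relation. Each mixing rate has an explicit effective sample size $N(n)\le n$. Robustness is equivalent to two conditions. One involves the risk measure but not the dependence. The other involves the dependence but not the risk measure, and requires that
\[
\int_{N(n)/2}^n\oF(t)\,dt\longrightarrow0\qquad\mbox{uniformly on weakly compact sets.}
\]
The reason is that a sample of size $n$ rarely contains losses above $n$, while losses below $N(n)$ average out. Losses between these levels can be confined to rare episodes, which the sample may miss, without violating the mixing rate. The question of \cite{KZ} is settled along the way: for every $\rho$ and every rate there are domains of robustness that are not w-sets.

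For the mean of i.i.d.\ data the two conditions are uniform versions of those in the Kolmogorov--Feller weak law \cite[Section VII.7]{Fe}. Sharp conditions that couple tails with mixing rates are known for the central limit theorem \cite{DMR,Br} and for Marcinkiewicz--Zygmund strong laws \cite{Ri}. Our counterexamples follow the idea, used for instance by Bradley \cite{Br}, of superposing rare long episodes. That $\phi$-mixing can often be handled without a rate is familiar from \cite{Ib,Pe,BP}.

Section \ref{S2} contains the criterion and Section \ref{S3} its consequences. The criterion is proved in Section \ref{S4}, and the other proofs are in Section \ref{S5}. The Appendix collects two lemmas on risk functionals.

\section{A criterion for qualitative robustness}\label{S2}

We write $\dW(F,G):=\int|F-G|\,dt$ and $\pi_F(x):=\int_x^\infty\oF\,dt$. If $X\sim F$, then $F^{[y,x]}$ denotes the distribution function of $(X\vee y)\wedge x$, and $F^{[x]}:=F^{[-x,x]}$. Convergence and compactness of distributions refer to the weak topology.

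\subsection{Dependence classes}

For a strictly stationary sequence $(X_i)_{i\in\N}$ let ${\cal F}_1^k:=\sigma(X_1,\dots,X_k)$. The coefficients $\ta(m)$ and $\tp(m)$ of Dedecker and Prieur \cite{DP} are given by
\[
\sup_{k\in\N}\,\sup_{t\in\R}\,\big\|\pr[X_{k+m}\le t\,|\,{\cal F}_1^k]-F(t)\big\|_r
\]
with $r=1$ and $r=\infty$, respectively. The uniform mixing coefficient $\phi(m)$ is defined like $\tp(m)$, but with all events in $\sigma(X_i:i\ge k+m)$ in place of $\{X_{k+m}\le t\}$. Finally, $\beta(m)$ is the supremum over $k$ of the total variation distance $\sup_A|P[A]-Q[A]|$ between the joint law of $(X_i)_{i\le k}$ and $(X_i)_{i\ge k+m}$ and the product of their laws. One has $\ta\le\beta$.

Let $\gamma\in\{\ta,\beta,\tp,\phi\}$, and let $a:\N_0\to[0,1]$ be non-increasing with $a(0)=1$ and $a(m)\to0$. The {\em dependence class} $\cD=\cD(\gamma,a)$ consists of all strictly stationary sequences with $\gamma(m)\le a(m)$ for all $m\in\N$. Its {\em effective sample size} is
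\begin{equation}\label{N}
N(n):=\begin{cases}
1\big/\min_{m\in\N}\max\{m/n,\,a(m)\},&\gamma\in\{\ta,\beta\},\\[1mm]
n\big/\sum_{m=0}^{n-1}a(m),&\gamma=\tp,\\[1mm]
n,&\gamma=\phi.
\end{cases}
\end{equation}
In all cases $1\le N(n)\le n$ and $N(n)\uparrow\infty$.

\subsection{Main result}

For $\bG\subseteq\F_1$ let $\cP(\bG,\cD)$ be the set of the laws on $\R^\N$ of all sequences in $\cD$ with marginal in $\bG$. It carries the topology of weak convergence on the product space $\R^\N$. Let $\varrho_{\rm P}$ be the Prohorov metric.

\begin{definition}\label{def}
The sequence $(\widehat\cR_n)$ is {\em $\cD$-robust on $\bG$} if for every $P\in\cP(\bG,\cD)$ and $\varepsilon>0$ there is a neighbourhood of $P$ in $\cP(\bG,\cD)$ whose elements $Q$ satisfy
\[
\varrho_{\rm P}\big(P\circ\widehat\cR_n^{-1},Q\circ\widehat\cR_n^{-1}\big)\le\varepsilon\qquad\mbox{for all }n\in\N.
\]
\end{definition}

If $a(1)=0$, then $\cD$ consists of the i.i.d.\ sequences and we recover the notion used in \cite{KZ}. We call $\rho$ {\em strongly monotone} if there is $c>0$ such that $\rho(Y)-\rho(X)\ge c\,\ex[Y-X]$ whenever $X\le Y$. Expectiles have this property.

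\begin{theorem}\label{main}
Let $\rho$ be a law-invariant coherent risk measure on $L^1$, let $\cD$ be a dependence class, and let $\bG\subseteq\F_1$. Assume that
\begin{itemize}
\item[\rm(A)] $\rho$ is strongly monotone, or $\sup_{F\in\bK}\int t^-\,dF(t)<\infty$ for every compact $\bK\subseteq\bG$.
\end{itemize}
Then $(\widehat\cR_n)$ is $\cD$-robust on $\bG$ if and only if every compact $\bK\subseteq\bG$ satisfies
\begin{align}
\lim_{x\to\infty}\,\sup_{F\in\bK}\,|\cR(F^{[x]})-\cR(F)|&=0,\tag{B}\\
\lim_{n\to\infty}\,\sup_{F\in\bK}\,\int_{N(n)/2}^n\oF(t)\,dt&=0.\tag{T}
\end{align}
Condition {\rm(T)} is necessary even without {\rm(A)}.
\end{theorem}

The proof of sufficiency uses only closeness of the marginals. Hence the theorem also holds for the marginal notion of robustness in \cite[Definition 2.1]{Z15}, taken with the Prohorov metric.

\begin{remark}
Assumption (A) cannot be dropped. The function $g(u):=ue^{1-1/u}$ is convex on $[0,1]$ with $g'\le2$, so $\cR(F):=\int_0^1F^\leftarrow dg$ is coherent on $L^1$. For $k\ge2$ let $F_k$ put mass $1/k$ at $-1/g(2/k)$ and the rest at $0$. Then $\cR(F_k)=-e^{-k/2}/2$, and $\{\delta_0,F_2,F_3,\dots\}$ satisfies (B) and (T). But with probability tending to $1-2/e$, an i.i.d.\ sample of size $k$ from $F_k$ has at least two negative entries, and then $\widehat\cR_k\le-1$.\hfill$\Diamond$
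\end{remark}

\section{Domains of robustness}\label{S3}

\subsection{Expectiles}

\begin{corollary}\label{exp}
Let $\alpha\in(0,1)$. The empirical $\alpha$-expectile is $\cD$-robust on $\bG$ if and only if every compact $\bK\subseteq\bG$ satisfies {\rm(T)} and
\begin{equation}\label{Ba}
\lim_{x\to\infty}\,\sup_{F\in\bK}\,\Big|\alpha\int_x^\infty\oF(t)\,dt-(1-\alpha)\int_x^\infty F(-t)\,dt\Big|=0.
\end{equation}
Moreover, for each $\gamma\in\{\ta,\beta,\tp\}$ the following are equivalent:
\begin{itemize}
\item[(i)] $\bG$ is a w-set.
\item[(ii)] The empirical $\alpha$-expectile is $\cD(\gamma,a)$-robust on $\bG$ for every rate $a$.
\item[(iii)] For some $\cD$, the empirical expectiles at two distinct levels are $\cD$-robust on $\bG$.
\end{itemize}
\end{corollary}

\subsection{Comparison of dependence classes}

In Table \ref{tab}, condition (T) is equivalent to $\sup_{F\in\bK}\int_{I(x)}\oF\,dt\to0$ as $x\to\infty$. Indeed, each interval $I(x)$ is covered by a bounded number of intervals $[N(n)/2,n]$, and conversely.

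\begin{table}[ht]\centering
\begin{tabular}{llll}
$\gamma$&$a(m)$&order of $N(n)$&$I(x)$\\\hline
$\phi$&arbitrary&$n$&$[x,2x]$\\
$\tp$&summable&$n$&$[x,2x]$\\
$\tp$&$1/m$&$n/\log n$&$[x,x\log x]$\\
$\ta,\beta$&$e^{-m^b}$, $b>0$&$n/(\log n)^{1/b}$&$[x,x\log x]$\\
$\tp$&$m^{-b}$, $0<b<1$&$n^b$&$[x,x^2]$\\
$\ta,\beta$&$m^{-b}$, $b>0$&$n^{b/(b+1)}$&$[x,x^2]$\\
$\ta,\beta,\tp$&$1/\log(m+2)$&$\log n$&$[x,e^x]$
\end{tabular}
\caption{The part of the tail that has to be negligible.}\label{tab}
\end{table}

\begin{theorem}\label{comp}
Let $\alpha\in(0,1)$, and let $\cD_1,\cD_2$ have effective sample sizes $N_1,N_2$. Denote by $w^j$ the $j$-th iterate of $w(n):=\lceil N_1(n)/2\rceil$. Then $\cD_1$-robustness of the empirical $\alpha$-expectile implies its $\cD_2$-robustness, on every $\bG\subseteq\F_1$, if and only if there is $j\in\N$ such that $N_2(n)\ge w^j(n)$ for all large $n$.
\end{theorem}

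In particular, $\cD$ has the same domains as the i.i.d.\ class if and only if $\inf_nN(n)/n>0$. For $\phi$ this is always true. For $\tp$ it means that $a$ is summable. For $\ta$ and $\beta$ it means that $a$ is eventually zero.

\begin{example}
Let $\Phi$ be the standard normal distribution function. Define $H_\varepsilon$ by $\overline H_\varepsilon(t)=(1-\alpha)t^{-1-\varepsilon}$ and $H_\varepsilon(-t)=\alpha t^{-1-\varepsilon}$ for $t\ge1$. The contamination model
\[
\bG:=\{(1-\varepsilon)\Phi+\varepsilon H_\varepsilon:\ 0\le\varepsilon\le1\}
\]
is compact, satisfies \eqref{Ba}, and is not a w-set. Write $N(n)/2=n^r$. For large $n$ the Pareto part contributes $(1-\alpha)(n^{-r\varepsilon}-n^{-\varepsilon})$ to the integral in (T), and the supremum over $\varepsilon$ of the second factor lies between $e^{-r}-e^{-1}$ and $(1-r)/r$. So the empirical $\alpha$-expectile is $\cD$-robust on $\bG$ if and only if $\log N(n)/\log n\to1$. This holds under exponential $\beta$-mixing and fails under every polynomial $\beta$-mixing rate.\hfill$\Diamond$
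\end{example}

\subsection{Other empirical risk measures}

\begin{proposition}\label{other}
Let $\cD$ be any dependence class.

(i) The empirical Average Value at Risk at level $\alpha\in(0,1)$ is $\cD$-robust on $\bG$ if and only if $\lim_{x\to\infty}\sup_{F\in\bK}\pi_F(x)=0$ for every compact $\bK\subseteq\bG$.

(ii) For every law-invariant coherent risk measure on $L^1$, the sequence $(\widehat\cR_n)$ is $\cD$-robust on some compact set that is not a w-set.
\end{proposition}

So the mixing rate is irrelevant for the Average Value at Risk. This separates it from the expectile, although the two have the same robustness entry in Table 1 of \cite{KZ}.

\subsection{The Kolmogorov--Feller weak law under mixing}

\begin{theorem}\label{KF}
Let $F$ be any distribution function and $\cD$ a dependence class. Then
\[
\frac1n\sum_{i=1}^nX_i-\int t\,dF^{[n]}(t)\longrightarrow0\quad\mbox{in probability}
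\]
holds for every sequence in $\cD$ with marginal $F$ if and only if
\begin{equation}\label{KFc}
\lim_{n\to\infty}\int_{N(n)/2}^n\big(\oF(t)+F(-t)\big)\,dt=0.
\end{equation}
\end{theorem}

For $N(n)=n$ this is the classical condition $t\,\pr[|X_1|>t]\to0$; the point of the theorem lies in the other cases. For tails of order $1/(t\log t)$, the weak law holds under exponential $\beta$-mixing and can fail under any polynomial $\beta$-mixing rate.

\section{Proof of Theorem \ref{main}}\label{S4}

Throughout, $\kappa$ is the Lipschitz constant from Lemma \ref{risk}.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{mom}
There is a constant $C_0$, depending only on $\cD$, such that every sequence in $\cD$ with any marginal $F$ satisfies, for all $n$ and $t$,
\[
\ex|\hF_n(t)-F(t)|\le\min\{2p,\ C_0\,p^{4/5}N(n)^{-1/5}\},\qquad p:=F(t)\wedge\oF(t).
\]
\end{lemma}

\begin{proof}
The bound $2p$ is clear. So we may assume $pN>1$, where $N:=N(n)$. Then $1/N\le\sqrt{p/N}\le p^{4/5}N^{-1/5}$. Let $A_i$ be $\{X_i\le t\}$ if $F(t)\le1/2$ and its complement otherwise, and set $\xi_i:=1_{A_i}-p$.

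For $\gamma\in\{\ta,\beta\}$ we use a martingale approximation as in \cite{An}. Let $m$ attain the minimum in \eqref{N}, and put $D_i:=\xi_i-\ex[\xi_i|{\cal F}_1^{i-m}]$, the $\sigma$-algebra being trivial for $i\le m$. Then $\ex D_i^2\le p$ and $\ex|\xi_i-D_i|\le a(m)$. Within each residue class modulo $m$ the $D_i$ are orthogonal. Hence
\[
\ex|\hF_n(t)-F(t)|\le\sqrt{mp/n}+a(m)\le\sqrt{p/N}+1/N.
\]

For $\gamma=\tp$ we have $|\ex[\xi_1\xi_{1+m}]|=|\ex[1_{A_1}\ex[\xi_{1+m}|{\cal F}_1^1]]|\le p\,a(m)$. So the variance of $\hF_n(t)$ is at most $2p/N$.

For $\gamma=\phi$ we combine a tail bound in the spirit of \cite{Pe} with the doubling argument of \cite{Ib}. Fix $m$ with $a(m)\le1/16$. Let $S_l:=\sum_{i\le l}1_{A_{im}}$, and let $s(l)$ be the largest standard deviation among $S_1,\dots,S_l$. For $l\le l_0:=\lfloor1/(2p)\rfloor$, decomposing according to the time of the $j$-th success gives
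\[
\pr[S_l\ge j+1]\le(lp+\tfrac1{16})\,\pr[S_l\ge j]\le\tfrac9{16}\,\pr[S_l\ge j].
\]
Thus $s(l_0)$ is bounded by an absolute constant. By Ibragimov's inequality \cite{Ib}, the correlation between a function of the past and a function of the future at lag $m$ is at most $2\sqrt{\phi(m)}\le1/2$. Therefore $s(2l)\le\sqrt3\,s(l)\le2^{4/5}s(l)$. As $l_0\ge1/(4p)$, we get $s(n)\le(8np)^{4/5}s(l_0)$. Summing over the $m$ residue classes gives $\ex|\hF_n(t)-F(t)|\le m\,s(n)/n$, which proves the claim.
\end{proof}

We will use two integrated forms of the lemma. If $t\oF(t)\le C$ and $tF(-t)\le C$ for all $t>0$, then
\begin{equation}\label{i1}
\ex\int_{-x}^x|\hF_n-F|\,dt\le10\,C_0C^{4/5}\,(x/N(n))^{1/5}.
\end{equation}
Moreover, by dominated convergence,
\begin{equation}\label{i2}
\ex\int_0^{N(n)}|\hF_n-F|\,dt\le C_0\int_0^1\big(N(n)\oF(N(n)s)\big)^{4/5}ds\longrightarrow0,
\end{equation}
uniformly over any set of marginals on which $t\oF(t)\to0$ uniformly as $t\to\infty$. We also note the identity
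\begin{equation}\label{id}
\dW\big(\hF_n^{[-x,\infty]},F^{[x]}\big)=\int_{-x}^x|\hF_n-F|\,dt+\pi_{\hF_n}(x).
\end{equation}

The next lemma shows that an event with probability of order $1/N(n)$ can be kept out of a sample of size $n$.

\begin{lemma}\label{hide}
To all $n\in\N$, $\theta\in(0,1]$ and $0\le p\le\theta/(6N(n))$ one can assign a strictly stationary $\{0,1\}$-valued sequence $(Z_i)$ with
\[
\pr[Z_1=1]=p,\qquad\pr[Z_1=\dots=Z_n=0]\ge1/2,
\]
such that the following holds. Let $Z^{(1)},Z^{(2)},\dots$ be finitely or countably many independent sequences of this kind with $\sum_j\theta_j\le1$, and let $(V_i)$ be i.i.d.\ and independent of them. Then $X_i:=f(V_i,Z_i^{(1)},Z_i^{(2)},\dots)$ defines a sequence in $\cD$ for every measurable $f$.
\end{lemma}

\begin{proof}
For $p=0$ take $Z\equiv0$. For $\gamma=\phi$ take $(Z_i)$ i.i.d. In the other cases write $N:=N(n)$, and let $(B_i)_{i\in\mathbb Z}$ be i.i.d.\ Bernoulli variables with a parameter $q$ to be chosen.

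For $\gamma\in\{\ta,\beta\}$ let $\ell:=\lceil n/N\rceil\le n$ and
\[
Z_i:=\max\{B_{i-\ell+1},\dots,B_i\},\qquad(1-q)^\ell=1-p.
\]
Then $\pr[Z_1=\dots=Z_n=0]=(1-p)^{(n+\ell-1)/\ell}\ge1-2Np\ge1/2$. For $m\ge\ell$ the coefficient $\beta(m)$ of $Z$ vanishes. For $m<\ell$ we have $m/n<1/N$, so $a(m)\ge1/N$ by \eqref{N}. On $\{Z_k=0\}$ the sequence $(Z_i)_{i>k}$ is unchanged when all $B_i$ with $i\le k$ are replaced by $0$, and the modified sequence is independent of $(Z_i)_{i\le k}$. Thus $\beta(m)\le2p\le\theta a(m)$. Total variation is subadditive over independent components and does not increase under measurable maps. So $(X_i)$ satisfies $\ta(m)\le\beta(m)\le a(m)$.

For $\gamma=\tp$ let $T_i:=\min\{r\ge0:B_{i-r}=1\}$ and $b(r):=\theta a(r)1_{\{r<n\}}$. Set $Z_i:=1_{\{U_i\le b(T_i)\}}$, where the $U_i$ are i.i.d.\ uniform on $(0,1)$ and independent of $(B_i)$. Then $\pr[Z_1=1]=\sum_rq(1-q)^rb(r)$. This is continuous in $q$, tends to $0$ with $q$, and is at least $3\theta/(16N)\ge p$ at $q=1/(4n)$. Choose $q\le1/(4n)$ for which it equals $p$. With probability at least $1-2nq\ge1/2$ all of $B_{2-n},\dots,B_n$ vanish, and then so do $Z_1,\dots,Z_n$. Given all driving variables up to time $k$, the probability of $\{Z_{k+m}=1\}$ is
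\[
\sum_{r<m}q(1-q)^rb(r)+(1-q)^m\,b(T_k+m).
\]
Only the last term is random, and it lies in $[0,\theta a(m)]$. So the conditional probability is within $\theta a(m)$ of $p$. By independence, the conditional law of $(V_{k+m},Z^{(1)}_{k+m},Z^{(2)}_{k+m},\dots)$ is within $\sum_j\theta_ja(m)$ of the unconditional law in total variation. Conditioning on the smaller $\sigma$-algebra ${\cal F}_1^k$ gives $\tp(m)\le a(m)$.
\end{proof}

\begin{lemma}\label{seq}
(i) The sequence $(\widehat\cR_n)$ is $\cD$-robust on $\bG$ if and only if $\widehat\cR_{n_k}\to\cR(F_0)$ in $P_k$-probability whenever $P_k\to P_0$ in $\cP(\bG,\cD)$ and $n_k\to\infty$. Here $F_0$ is the marginal of $P_0$.

(ii) Condition {\rm(B)} holds for all compact $\bK\subseteq\bG$ if and only if $\cR(F_k^{[x_k]})\to\cR(F_0)$ whenever $F_k\to F_0$ in $\bG$ and $x_k\to\infty$.
\end{lemma}

\begin{proof}
(i): Lemma \ref{mom} and dominated convergence give $\ex\,\dW(\hF_n,F_0)\to0$ under $P_0$. So $\widehat\cR_n\to\cR(F_0)$ in $P_0$-probability, and necessity follows. If robustness fails at $P_0$, there are $P_k\to P_0$ and $n_k$ for which the distances in Definition \ref{def} stay away from $0$. Each $\widehat\cR_n$ is continuous on $\R^\N$, so $n_k\to\infty$, and the stated condition fails.

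(ii): For fixed $x$ the map $F\mapsto\cR(F^{[x]})$ is weakly continuous. Hence (B) makes $\cR$ continuous on $\{F_0,F_1,\dots\}$, and the sequential condition follows. Conversely, that condition with sufficiently large $x_k$ gives $\cR(F_k)\to\cR(F_0)$. So $\cR(F_k^{[x_k]})-\cR(F_k)\to0$ for all $x_k\to\infty$, and (B) follows by compactness.
\end{proof}

\subsection{Main part of the proof: necessity}

Assume robustness, and let $F_k\to F_0$ in $\bG$. Given $n_k\to\infty$, write $\hF$ for the empirical distribution function of $n_k$ {\em independent} draws from $F_k$. By Lemma \ref{seq}, $\cR(\hF)\to\cR(F_0)$ in probability.

\medskip{\em Step 1.} Let $x_k\to\infty$, so that $\oF_k(x_k)\to0$ by tightness. We claim that
\begin{equation}\label{pi}
\pi_{\hF}(x_k)\longrightarrow0\quad\mbox{in probability}
\end{equation}
if (a) $n_k\oF_k(x_k)$ is bounded, or (b) $\oF_k(x_k)\le1/(6N(n_k))$ for large $k$.

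Let $G_k$ be $F_k$ conditioned on $(-\infty,x_k]$, and let $\widehat G$ be the empirical distribution function of $n_k$ independent draws from $G_k$. In case (a), $\widehat G$ has the law of $\hF$ given that no draw exceeds $x_k$. The probability of this event stays away from $0$, so $\cR(\widehat G)\to\cR(F_0)$ in probability.

In case (b), take $Z$ from Lemma \ref{hide} with $n=n_k$, $\theta=1$ and $p=\oF_k(x_k)$. Given $Z$, draw the $X_i$ independently, from $G_k$ if $Z_i=0$ and from $F_k$ conditioned on $(x_k,\infty)$ otherwise. The law $P_k$ of $(X_i)$ lies in $\cP(\bG,\cD)$. Since $p\to0$, it converges to the i.i.d.\ law with marginal $F_0$. Hence $\widehat\cR_{n_k}\to\cR(F_0)$ in $P_k$-probability. Conditioning on $\{Z_1=\dots=Z_{n_k}=0\}$ again gives $\cR(\widehat G)\to\cR(F_0)$ in probability.

We have $G_k^\leftarrow\le F_k^\leftarrow\wedge x_k$. So the quantile coupling and \eqref{R2} yield
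\[
\cR(\widehat G)\le\cR(\hF^{[-\infty,x_k]})\le\cR(\hF)-\pi_{\hF}(x_k),
\]
which proves \eqref{pi}. If we condition on $(-x_k,\infty)$ instead, the coupling gives $\cR(\hF)\le\cR(\hF^{[-x_k,\infty]})\le\cR(\widehat G)$. As in case (a) we obtain
\begin{equation}\label{low}
\cR(\hF^{[-x_k,\infty]})\longrightarrow\cR(F_0)\quad\mbox{in probability, if $n_kF_k(-x_k)$ is bounded.}
\end{equation}

\medskip{\em Step 2.} We show that
\begin{equation}\label{weak}
\lim_{t\to\infty}\sup_k\,t\oF_k(t)=0.
\end{equation}
Otherwise, as each $F_k$ has a finite mean, $y_k\oF_k(y_k)\ge\delta>0$ along a subsequence, with $y_k\to\infty$. Halve $y_k$ as long as this inequality persists. We arrive at $x_k$ with
\[
x_k\oF_k(x_k)\ge\delta>(x_k/2)\,\oF_k(x_k/2)\quad\mbox{and}\quad t\oF_k(t)\ge\delta/2\ \mbox{ on }[x_k,y_k].
\]
If a subsequence of $(x_k)$ were bounded, then $t\oF_0(t)\ge\delta/2$ for almost all large $t$, contrary to $F_0\in\F_1$. So $x_k\to\infty$. With $n_k:=\lceil x_k\rceil$, case (a) gives $\pi_{\hF}(x_k/2)\to0$ in probability. But with probability at least $1-e^{-\delta}$ some draw exceeds $x_k$, and then $\pi_{\hF}(x_k/2)\ge x_k/(2n_k)\to1/2$. This proves \eqref{weak}.

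If $\rho$ is strongly monotone, the conclusion of \eqref{low} implies $\int_{x_k}^\infty\hF(-t)\,dt\to0$ in probability. The same argument then proves \eqref{weak} for the lower tails. Under the other alternative in (A) we use Markov's inequality. In both cases there is $C$ with
\begin{equation}\label{C}
t\oF_k(t)\le C\quad\mbox{and}\quad tF_k(-t)\le C\qquad\mbox{for all $k$ and $t>0$.}
\end{equation}

\medskip{\em Step 3.} Let $n_k\to\infty$ be arbitrary and $x_k:=N(n_k)$. By \eqref{weak} we are in case (b), so $\int_{x_k}^{n_k}(1-\hF)\,dt\to0$ in probability. By \eqref{i2} for the i.i.d.\ class, $\ex\int_0^{n_k}|\hF-F_k|\,dt\to0$. Hence $\int_{x_k}^{n_k}\oF_k\,dt\to0$. The integral over $[x_k/2,x_k]$ tends to $0$ by \eqref{weak}. By compactness this proves (T), and (A) was not needed for it.

\medskip{\em Step 4.} Let $x_k\to\infty$ be arbitrary. Fix $M\ge1$ and set $n_k:=\lceil Mx_k\rceil$. By \eqref{C} we may apply \eqref{low}. Consider \eqref{id} with $x=x_k$. By \eqref{weak}, its last term vanishes with probability tending to $1$. By \eqref{i1} for the i.i.d.\ class, the integral is at most $C'M^{-1/5}$ with probability at least $1/2$, where $C'$ does not depend on $M$ or $k$. Therefore
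\[
\limsup_k|\cR(F_k^{[x_k]})-\cR(F_0)|\le\kappa C'M^{-1/5}.
\]
Letting $M\to\infty$, we obtain (B) from Lemma \ref{seq}.

\subsection{Main part of the proof: sufficiency}

Assume (A), (B) and (T). Let $P_k\in\cP(\bG,\cD)$ have marginals $F_k\to F_0\in\bG$, let $n_k\to\infty$, and now write $\hF$ for $\hF_{n_k}$ under $P_k$. We have to show that $\cR(\hF)\to\cR(F_0)$ in probability. We may pass to subsequences freely.

\medskip{\em Step 1.} Since $N(n)\le n$, condition (T) for $\{F_0,F_1,\dots\}$ implies \eqref{weak}. If $\rho$ is strongly monotone, then for $0<x<y$
\begin{equation}\label{bal}
\begin{split}
c\int_x^yF_k(-t)\,dt&\le\cR(F_k^{[-x,y]})-\cR(F_k^{[y]})\\
&\le\kappa\int_x^y\oF_k\,dt+\cR(F_k^{[x]})-\cR(F_k^{[y]}).
\end{split}
\end{equation}
Taking $y=2x$ and using (B), we obtain \eqref{C}. Under the other alternative in (A), \eqref{C} follows from Markov's inequality.

Put $x_k:=N(n_k)/M_k$ and $y_k:=M_kn_k$. By (T) and \eqref{weak} we can let $M_k\to\infty$ so slowly that
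\begin{equation}\label{win}
x_k\to\infty\qquad\mbox{and}\qquad\int_{x_k}^{y_k}\oF_k\,dt\to0.
\end{equation}
By \eqref{C}, the whole sample lies in $[-y_k,y_k]$ with probability tending to $1$. Thus $\pi_{\hF}(x_k)\to0$ in probability, by \eqref{win} and Markov's inequality. Now \eqref{i1} and \eqref{id} give
\begin{equation}\label{dw}
\dW\big(\hF^{[-x_k,\infty]},F_k^{[x_k]}\big)\longrightarrow0\quad\mbox{in probability.}
\end{equation}
With (B) it follows that
\begin{equation}\label{up}
\cR(\hF)\le\cR(\hF^{[-x_k,\infty]})\longrightarrow\cR(F_0)\quad\mbox{in probability.}
\end{equation}
Let $b_k:=\int_{x_k}^{y_k}F_k(-t)\,dt$. If $b_k\to0$, then $\dW(\hF,\hF^{[-x_k,\infty]})\to0$ in probability, and we are done. By \eqref{bal} this covers strongly monotone $\rho$.

\medskip{\em Step 2.} It remains to treat the case where $b_k\ge\delta>0$ for all $k$ and $m_-:=\sup_k\int t^-dF_k<\infty$. Here a non-negligible part of the lower tail has no effect on $\rho$. We use convexity to show that no multiple of it has any effect.

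By \eqref{up} it suffices to derive a contradiction from the assumption
\begin{equation}\label{bad}
P_k[\cR(\hF)<\cR(F_0)-\varepsilon]\ge\varepsilon\qquad\mbox{for all $k$ and some }\varepsilon>0.
\end{equation}
Fix $\lambda\ge1$ with $m_-/(\lambda\delta)<\varepsilon/2$. For $X\sim F_k$ set
\[
Y_k:=(X\vee(-x_k))\wedge x_k,\quad Y_k':=(X\vee(-y_k))\wedge x_k,\quad W_k:=Y_k-\lambda(Y_k-Y_k').
\]
By (B) and \eqref{win}, both $\rho(Y_k)$ and $\rho(Y_k')$ tend to $\cR(F_0)$. Convexity gives
\begin{equation}\label{W}
\rho(W_k)\ge\lambda\rho(Y_k')-(\lambda-1)\rho(Y_k)\longrightarrow\cR(F_0).
\end{equation}
Since $\ex Y_k^+\le\rho(Y_k)+m_-$ by \eqref{R2}, we may assume $\ex Y_k^+\to s<\infty$. The distribution functions $G_k$ of $W_k$ converge to $F_0$, because $W_k=X$ on $\{|X|\le x_k\}$. Moreover, $\pi_{G_k}(0)=\ex Y_k^+\to s$ and $\ex W_k=\ex Y_k-\lambda b_k\le\ex Y_k^+-\lambda\delta$.

By \eqref{dw}, \eqref{bad} and Markov's inequality, for large $k$ there are realizations $H_k$ of $\hF$ such that
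\[
\cR(H_k)<\cR(F_0)-\varepsilon,\qquad\int t^-dH_k\le\lambda\delta,\qquad\dW\big(H_k^{[-x_k,\infty]},F_k^{[x_k]}\big)\to0.
\]
Then $H_k\to F_0$, $\pi_{H_k}(0)\to s$ and $\liminf_k\int t\,dH_k\ge s-\lambda\delta$. Lemma \ref{cmp} with $\mu=s-\lambda\delta$ and \eqref{W} give $\liminf_k\cR(H_k)\ge\cR(F_0)$. This contradiction completes the proof of Theorem \ref{main}.\hfill$\Box$

\section{Remaining proofs}\label{S5}

\subsection{Proof of Corollary \ref{exp}}

Let $\alpha\ge1/2$. The slopes of the function in \eqref{U} lie in $[-\alpha,-(1-\alpha)]$. For $G\le F$ we have ${\cal U}_\alpha(G)-{\cal U}_\alpha(F)\ge(1-\alpha)\int(F-G)\,dt$. So the expectile is strongly monotone with $c=(1-\alpha)/\alpha$.

Let $\Delta_F(x)$ be the difference in \eqref{Ba}. For $|m|\le x$ we have ${\cal U}_\alpha(F)(m)-{\cal U}_\alpha(F^{[x]})(m)=\Delta_F(x)$. Taking $m=\cR_\alpha(F^{[x]})$ yields
\[
|\Delta_F(x)|/\alpha\le|\cR_\alpha(F)-\cR_\alpha(F^{[x]})|\le|\Delta_F(x)|/(1-\alpha).
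\]
Thus (B) is equivalent to \eqref{Ba}, and Theorem \ref{main} applies.

For $\alpha<1/2$, the $\alpha$-expectile of $X$ is minus the $(1-\alpha)$-expectile of $-X$. The classes $\cD$ are invariant under a change of sign; for $\ta$ and $\tp$, approximate open half-lines by closed ones. We obtain \eqref{Ba} together with (T) for the lower tail. Under \eqref{Ba} the latter is equivalent to (T), as one sees from $\Delta_F(N(n)/2)-\Delta_F(n)$.

Uniform integrability implies \eqref{Ba} and (T), so (i) implies (ii) and (iii). Condition \eqref{Ba} at two levels forces both integrals in it to vanish uniformly, so (iii) implies (i).

Finally, suppose that (ii) holds and (i) fails. By \eqref{Ba} the upper tails of some compact $\bK$ are not uniformly integrable. So there are $\delta>0$, $F_j\in\bK$ and integers $0=n_0<n_1<\dots$ with $\int_j^{n_j}\oF_j\,dt\ge\delta$. Put $a(m):=1/j$ for $n_{j-1}<m\le n_j$. Then $N(n_j)\le j$ by \eqref{N}, which contradicts (T).\hfill$\Box$

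\subsection{Proof of Theorem \ref{comp}}

If $N_2(n)\ge w^j(n)$, then $[N_2(n)/2,n]$ is covered by the intervals $[N_1(w^i(n))/2,w^i(n)]$, $i=0,\dots,j$. Since $w^i(n)\to\infty$, condition (T) for $N_1$ implies (T) for $N_2$.

If no such $j$ exists, choose for each $k$ some $n_k$ with $w^k(n_k)>N_2(n_k)\vee3$. Put $t_i:=w^i(n_k)$, $i=1,\dots,k$. Then $t_{i+1}\le2t_i/3$, and $n_k\to\infty$. Let $F_k$ have the masses $(1-\alpha)/(kt_i)$ at $t_i$ and $\alpha/(kt_i)$ at $-t_i$, and the remaining mass, at least $1-1/k$, at $0$. The set $\{\delta_0,F_1,F_2,\dots\}$ is compact and satisfies \eqref{Ba}. It violates (T) for $N_2$, because
\[
\int_{N_2(n_k)/2}^{n_k}\oF_k\,dt\ge(1-\alpha)/2.
\]
Now consider $\int_{N_1(n)/2}^n\oF_k\,dt$ for any $n$. The atoms $t_i\ge n$ contribute at most $3/k$. If $t_i<n$, then $t_{i+2}\le w(n)-1<N_1(n)/2$. So at most two further atoms contribute, and the integral is at most $5/k$. For fixed $k$ it vanishes when $n$ is large. Hence (T) holds for $N_1$, and Corollary \ref{exp} finishes the proof.\hfill$\Box$

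\subsection{Proof of Proposition \ref{other}}

(i): For compact $\bK$ choose $T>0$ with $F(-T)<\alpha/2$ and $F(T)>\alpha$ for all $F\in\bK$. For $x\ge T$,
\begin{equation}\label{av}
\cR(F)-\cR(F^{[x]})=\pi_F(x)/(1-\alpha),\qquad F\in\bK.
\end{equation}
Robustness makes $\cR$ continuous on $\bK$; apply Lemma \ref{seq} to i.i.d.\ laws, with $n_k$ so large that $\widehat\cR_{n_k}-\cR(F_k)\to0$ in probability. Then the maps $F\mapsto\pi_F(x)$ are continuous on $\bK$ and decrease to $0$ as $x\to\infty$. By Dini's theorem they do so uniformly.

Conversely, uniform convergence and \eqref{av} give continuity of $\cR$ on $\bK$. By Lemma \ref{mom} we have $\hF_n(-T)<\alpha$, and hence $\cR(\hF_n)=\cR(\hF_n^{[-T,\infty]})$, with probability tending to $1$ uniformly on $\cP(\bK,\cD)$. The same lemma gives
\[
\ex\,\dW\big(\hF_n^{[-T,\infty]},F^{[-T,\infty]}\big)\le C_0(x+T)N(n)^{-1/5}+2\pi_F(x).
\]
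So $\widehat\cR_n-\cR(F)\to0$ in probability uniformly on $\cP(\bK,\cD)$, and Lemma \ref{seq} applies.

(ii): Let $t_0:=0$, and choose integers $t_1\ge4\kappa+2$ and $t_{j+1}$ with $N(t_{j+1})\ge2t_j$. In particular, $t_{j+1}\ge2t_j$. For fixed $k$ we construct $F_{k,0}:=\delta_0,F_{k,1},\dots,F_{k,k}$, all with $\cR(F_{k,j})=0$. We obtain $F_{k,j}$ from $F_{k,j-1}$ by moving the mass $1/(kt_j)$ from $0$ to $-t_j$ and the mass $u/(kt_j)$ from $0$ to $t_j$, where $u\in[0,2\kappa]$. The total mass moved in all steps is at most $1/k$. For $u=0$ the value of $\cR$ lies in $[-\kappa/k,0]$. For $u=2\kappa$, inequality \eqref{R2} with $x=t_{j-1}$ and monotonicity show that it is at least
\[
-\kappa/k+2\kappa(t_j-t_{j-1})/(kt_j)\ge0.
\]
By continuity some $u$ gives the value $0$.

Put $F_k:=F_{k,k}$. The set $\{\delta_0,F_1,F_2,\dots\}$ is compact. Since $\int t^-dF_k=1$, it satisfies (A) and is not a w-set. For $t_j\le x<t_{j+1}$ and $j<k$ we have $\dW(F_k^{[x]},F_{k,j})\le(4\kappa+2)/k$. Hence $|\cR(F_k^{[x]})-\cR(F_k)|\le\kappa(4\kappa+2)/k$ for all $x$. At most one $t_j$ lies in $(N(n)/2,n)$, so $\int_{N(n)/2}^n\oF_k\,dt\le6\kappa/k$ for all $n$. For fixed $k$ both quantities vanish when $x$ and $n$ are large. Thus (B) and (T) hold.\hfill$\Box$

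\subsection{Proof of Theorem \ref{KF}}

Condition \eqref{KFc} implies $t\,\pr[|X_1|>t]\to0$. So with probability tending to $1$,
\[
\frac1n\sum_{i=1}^nX_i^+-\int_0^n\oF\,dt=\int_0^n(F-\hF_n)\,dt.
\]
By \eqref{i2}, the expected modulus of the right-hand side is at most $o(1)+2\int_{N(n)}^n\oF\,dt$. The negative parts are treated in the same way. This proves sufficiency.

For necessity we use that an i.i.d.\ sequence obeys a weak law with some centering constants only if $t\,\pr[|X_1|>t]\to0$ \cite[Section VII.7, Theorem 1]{Fe}. So assume this condition, and suppose that \eqref{KFc} fails. After a change of sign if necessary, there are $\delta>0$ and $n_j\to\infty$ with $\int_{N_j}^{n_j}\oF\,dt\ge\delta$, where $N_j:=N(n_j)$. Let $S(t):=\oF(t)/\oF(0)$ and $N_0:=0$. Passing to a subsequence, we may assume $N_{j+1}>n_j$ and $S(N_j)\le2^{-j}/(6N_j)$ for $j\ge1$. Take independent sequences $Z^{(j)}$ from Lemma \ref{hide} with the parameters
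\[
n_j,\qquad\theta_j:=2^{-j},\qquad p_j:=1-\frac{1-S(N_j)}{1-S(N_{j+1})}\le S(N_j).
\]
Let $J_i:=\max\{j:Z_i^{(j)}=1\}$, with $\max\emptyset:=0$. This is a.s.\ finite, and $\pr[J_i\ge j]=S(N_j)$.

Start from an i.i.d.\ sequence with marginal $F$ that is independent of the $Z^{(j)}$. Whenever its $i$-th term is positive, replace it by a fresh draw from $F$ conditioned on $(N_{J_i},N_{J_i+1}]$. The resulting sequence $(X_i)$ has marginal $F$ and belongs to $\cD$ by Lemma \ref{hide}. Its negative parts are i.i.d., so their average over $i\le n_j$ equals $\int_0^{n_j}F(-t)\,dt+o_\pr(1)$.

With probability at least $1/2-n_jS(N_{j+1})\ge1/3$ we have $J_i<j$, and hence $X_i\le N_j$, for all $i\le n_j$. On this event \eqref{i2} yields
\[
\frac1{n_j}\sum_{i=1}^{n_j}X_i^+=\int_0^{N_j}\oF\,dt+o_\pr(1)\le\int_0^{n_j}\oF\,dt-\delta+o_\pr(1).
\]
So $(X_i)$ violates the weak law.\hfill$\Box$

\appendix
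\section{Law-invariant coherent risk measures on $L^1$}

A coherent risk measure $\rho:L^1\to\R$ is norm continuous \cite[Theorem 4.1]{CL}, so its dual set is bounded in $L^\infty$ by some $\kappa\ge1$. If $\rho$ is law-invariant, Kusuoka's representation \cite{Ku,Sh} gives
\begin{equation}\label{Ku}
\cR(F)=\sup_{h\in\cal H}\int_0^1F^\leftarrow(u)\,h(u)\,du,\qquad F\in\F_1,
\end{equation}
where $\cal H$ is a set of non-decreasing probability densities on $(0,1)$ bounded by $\kappa$.

\begin{lemma}\label{risk}
For $F,G,H\in\F_1$ and $x\in\R$,
\begin{gather}
\cR(G)-\cR(H)\le\kappa\sup_t\big(\pi_G(t)-\pi_H(t)\big)\le\kappa\,\dW(G,H),\label{R1}\\
\cR(F)\ge\int t\,dF(t),\qquad\cR(F)\ge\cR(F^{[-\infty,x]})+\pi_F(x).\label{R2}
\end{gather}
\end{lemma}

\begin{proof}
For $v\in[0,1)$ we have $\int_v^1F^\leftarrow du=\inf_t\{(1-v)t+\pi_F(t)\}$. Hence $\int_v^1(G^\leftarrow-H^\leftarrow)\,du$ is bounded by the nonnegative supremum in \eqref{R1}. Each $h\in\cal H$ is a mixture of indicators $1_{[v,1)}$ with total weight at most $\kappa$, so \eqref{R1} follows. Chebyshev's integral inequality gives $\int fh\,du\ge\int f\,du$ for non-decreasing $f$. The choices $f=F^\leftarrow$ and $f=(F^\leftarrow-x)^+$ prove \eqref{R2}.
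\end{proof}

\begin{lemma}\label{cmp}
Let $G_k\to F_0$ and $H_k\to F_0$ in $\F_1$, and let $\pi_{G_k}(0)$ and $\pi_{H_k}(0)$ have the same finite limit. If $\limsup_k\int t\,dG_k\le\mu\le\liminf_k\int t\,dH_k$ for some $\mu\in\R$, then $\limsup_k\cR(G_k)\le\liminf_k\cR(H_k)$.
\end{lemma}

\begin{proof}
Since $\pi_F(t)=\pi_F(0)-\int_0^t\oF\,du$, both $\pi_{G_k}$ and $\pi_{H_k}$ converge locally uniformly to $\psi:=\pi_{F_0}+A$ for one constant $A$. Given $\varepsilon>0$, choose $T$ with $\pi_{F_0}(T)+\int_{-\infty}^{-T}F_0\,dt<\varepsilon$. For all large $j$ we have $\int t\,dG_j\le\mu+\varepsilon$ and $\pi_{G_j}\le\psi+\varepsilon$ on $[-T,T]$. The slopes of $\pi_{G_j}$ lie in $[-1,0]$, so $\pi_{G_j}\le\psi+2\varepsilon$ on $\R$.

Fix such a $j$. Outside some compact interval $I$ we have $\pi_{G_j}(t)\le(\mu-t)^++2\varepsilon$. For large $k$, Jensen's inequality gives $\pi_{H_k}(t)\ge(\mu-t)^+-\varepsilon$ for all $t$, and $\pi_{H_k}\ge\psi-\varepsilon$ holds on $I$. Thus $\pi_{G_j}\le\pi_{H_k}+3\varepsilon$ on $\R$. By \eqref{R1}, $\cR(G_j)\le\liminf_k\cR(H_k)+3\kappa\varepsilon$ for all large $j$.
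\end{proof}

\end{document}
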